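# When Gradient Descent Pays the Price of Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a mismatch between the Euclidean implicit bias of gradient descent and an $\ell_p$ threat model makes adversarial training statistically harder. Existing bounds suggest that it does for $p>2$, through a factor $\epsilon d^{1/2-1/p}$. We prove that the danger lies on the other side of $p=2$. Let $\kappa$ be the inverse normalized robust margin. For every $p\ge2$, adversarial training of a ReLU network automatically controls a dual norm of the first layer. At any fixed depth, it therefore generalizes robustly from $\tilde O(\kappa^8)$ samples, whatever the dimension, the widths and the perturbation radius. The margin alone cannot explain this: for $p>2$, other networks with the same margin need $e^{\Theta(\kappa^2)}$ samples. For $p<2$ the price is real. Networks of minimum Euclidean norm can need $\tilde\Omega(\kappa^{p/(p-1)})$ samples when $1<p<2$, and $e^{\Theta(\kappa^2)}$ samples when $p=1$. On the same problems, the bias matched to the threat model needs $O(\kappa^{4/p})$.

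## 1 Introduction

Adversarial training, or robust empirical risk minimization (robust ERM), fits a model to the worst perturbation of each training example (Madry et al., 2018). The resulting networks are often robust on the training set and much less so on new data. Many networks fit the same data robustly, so the optimizer decides which one is returned. Gradient descent favors those of small Euclidean norm (Lyu and Li, 2020; Lyu and Zhu, 2022). The adversary, however, is usually constrained in a different $\ell_p$ norm. Does this mismatch cost samples?

Tsilivis, Frank, Srebro and Kempe (2024) proposed that it does, and named the cost the *price of implicit bias*. Their evidence consists of experiments and of upper bounds for linear models. For inputs of Euclidean norm $R$ in dimension $d$ and perturbations of radius $\epsilon$, their bound for gradient descent scales with

$$R+\epsilon\max\big(1,\,d^{1/2-1/p}\big),\tag{1}$$

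the largest Euclidean norm of a perturbed input. This singles out $p>2$, and above all $p=\infty$, as the case in which gradient descent is the wrong algorithm. Two questions remained. Does the selected model really pay the term (1)? And what happens in nonlinear networks, where the robust margin has no closed form?

**Our contributions.** We answer both questions in terms of the inverse normalized robust margin $\kappa$, defined in eq. (2). Table 1 summarizes the answers.

- *For $p\ge2$, gradient descent adapts to the threat model.* At every KKT point of the robust margin problem, and late along gradient flow, a dual norm of the first layer is bounded in terms of $\kappa$ (Theorem 4.1). This gives a robust generalization bound for ReLU networks of any depth in which $d$, $\epsilon$, $p$ and the widths do not appear (Theorem 4.2).
- *This is not a consequence of a small Euclidean norm.* For linear models the margin suffices (Proposition 3.1). For networks, a guarantee based on the margin alone needs exponentially many samples (Theorem 3.2).
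- *For $p<2$, the price is real.* There are noiseless problems on which every network of nearly maximal Euclidean robust margin has clean error at most $1\%$ and robust error at least $99\%$. For $p=1$ this persists up to $e^{\Omega(\kappa^2)}$ samples, which is the worst possible, while the bias of sign descent succeeds with $O(\kappa^4)$ (Theorem 4.4).

| Threat model | Linear models | Networks: any robust interpolator | Networks: minimum $\ell_2$ norm |
|---|---|---|---|
| $p=1$ | $\tilde O(\kappa^2)$ | $e^{\Theta(\kappa^2)}$ | $e^{\Theta(\kappa^2)}$ |
| $1<p<2$ | $\tilde O(\kappa^2)$ | $\tilde\Omega(\kappa^{p/(p-1)})$ | $\tilde\Omega(\kappa^{p/(p-1)})$ |
| $2<p\le\infty$ | $\tilde O(\kappa^2)$ | $e^{\Theta(\kappa^2)}$ | $\tilde O(\kappa^8)$ |

*Table 1: Samples needed for a small constant robust error at fixed depth, in the worst case over the dimension, the widths and $\epsilon$.*

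**Notation.** Throughout, $q$ is the exponent dual to $p$, and $\|\cdot\|$ is the Euclidean norm. For a matrix $W$ with columns $We_j$, we write $\|W\|_{2,q}=(\sum_j\|We_j\|^q)^{1/q}$. We set $\sigma(s)=s_+=\max(s,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a tilde on $O$ or $\Omega$ hides logarithms.

## 2 Related work

The closest work is Tsilivis et al. (2024), which builds on the adversarial Rademacher bounds of Yin et al. (2019) and Awasthi et al. (2020). Vilucchio et al. (2024) continue its study of linear models. The quantity (1), or the Euclidean diameter of the perturbed data, also enters the linear bound of Bhattacharjee et al. (2021) and the deep network bounds of Xiao et al. (2022, 2024). Xiao et al. (2024) point out that it is unavoidable in bounds on the adversarial Rademacher complexity. We avoid it by using the optimality conditions of training.

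Li et al. (2020) and Lyu and Zhu (2022) characterize the implicit bias of gradient descent in robust ERM, and Tsilivis et al. (2025) treat steepest descent in homogeneous networks. Adversarial training is known to shrink the weights of weak features in one-layer models (Chalasani et al., 2020). It also acts as a penalty on input gradients (Roth et al., 2020; Lunk et al., 2026). Theorem 4.1 is in this spirit, but it bounds the weights of a deep network at any radius. Vardi et al. (2022) and Frei et al. (2023) show that the bias of *standard* training can destroy robustness, whereas Theorem 4.4 concerns networks that are robust on their training data. Glasgow et al. (2023) found problems, without perturbations, where maximum-margin classifiers generalize although margin bounds fail.

Magen and Shamir (2023) showed that Lipschitz functions of a Frobenius-bounded linear map have sample complexity $e^{\tilde\Theta(\kappa^2)}$. Theorem 3.2(a) adapts their argument and the low-rank idea of Golowich et al. (2018). Theorem 3.3 uses Maurey's sampling method (Pisier, 1981) and the sampling of zonoids (Bourgain et al., 1989). Our lower bounds use many nearly orthogonal directions, most of them unseen, as in Feldman (2016).

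## 3 Capacity Control under Mismatched Geometries

We first ask what can be deduced from norms alone. Fix a depth $L$ and arbitrary widths, and let

$$f(x;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad\theta=(W_1,\dots,W_L).$$

The case $L=1$ gives linear models. The sample $S=(x_i,y_i)_{i=1}^m$, with $m\ge2$, is drawn i.i.d. from a distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|\le R\}\times\{\pm1\}$. For $\epsilon>0$, the robust margin and the robust risk are

$$\mu_\theta(x,y)=\min_{\|\delta\|_p\le\epsilon}yf(x+\delta;\theta),\qquad\tilde L_{\mathcal D}(\theta)=\mathbb P_{\mathcal D}\big[\mu_\theta(x,y)\le0\big].$$

Write $\mu_i(\theta)=\mu_\theta(x_i,y_i)$ and $\mu_S(\theta)=\min_i\mu_i(\theta)$. We call $\theta$ a *robust interpolator* if $\mu_S(\theta)>0$. Its *inverse normalized robust margin* is

$$\kappa(\theta)=\frac{R\prod_{l=1}^L\|W_l\|_F}{\mu_S(\theta)}\ \ge1.\tag{2}$$

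Without perturbations, $O(L\kappa^2)$ samples suffice for a small constant error (Golowich et al., 2018).

### 3.1 Linear Models Pay No Dimension Factor

**Proposition 3.1.** *Let $L=1$ and $p\in[1,\infty]$. With probability at least $1-\beta$, every robust interpolator satisfies*

$$\tilde L_{\mathcal D}(\theta)\le C\,\frac{\kappa(\theta)^2\log m+\log(1/\beta)}{m}.$$

The proof is in Appendix A.2. The adversary subtracts the same number $\epsilon\|w\|_q$ from every margin, so it adds only one scalar to the description of the model. The dimension-dependent Rademacher lower bounds are attained by vectors for which this number is huge, and such vectors are never robust interpolators.

As an example, take $k$-sparse inputs and a $k$-sparse teacher, with entries $O(1)$ and robust margin $1$. For $p=\infty$, the bound of Tsilivis et al. (2024, Case 4) for the minimum $\ell_2$ norm solution is of order $(k+\epsilon\sqrt{kd})/\sqrt m$. Proposition 3.1 gives $O(k^2\log m/m)$, so the growth with $d$ comes from the bound and not from the algorithm.

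### 3.2 For Networks, the Margin Alone Is Exponentially Weak

**Theorem 3.2.**

*(a) For any $L$ and $p\in[1,\infty]$, with probability at least $1-\beta$, every robust interpolator satisfies*

$$\tilde L_{\mathcal D}(\theta)\le\frac{e^{C\kappa(\theta)^2}\log m+C\log(1/\beta)}{m}.$$

*(b) For every $p\in(2,\infty]$ and $\kappa_0\ge C$, there are $d$, $\epsilon$, $\mathcal D$ and a two-layer architecture with the following property. Every sample of size $m\le e^{c\kappa_0^2}$ has a robust interpolator with $\kappa(\theta)\le\kappa_0$ and $\tilde L_{\mathcal D}(\theta)\ge0.99$.*

The proofs are in Appendices A.2 and C.1. In (b), the adversary's perturbations have a very large Euclidean norm. Neurons of negligible norm can therefore respond to them and store the training set.

### 3.3 A Dual Norm on the First Layer Suffices

For $p\ge2$, we measure the mismatch between a network and the threat model by

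$$A(\theta)=\frac{\epsilon\,\|W_1\|_{2,q}}{R\,\|W_1\|_F}.\tag{3}$$

Its largest possible value is $\epsilon d^{1/2-1/p}/R$, which corresponds to the dimension-dependent term in (1).

**Theorem 3.3.** *Let $p\in[2,\infty]$ and $K(\theta)=\kappa(\theta)(1+A(\theta))$. With probability at least $1-\beta$, every robust interpolator satisfies*

$$\tilde L_{\mathcal D}(\theta)\le C\,\frac{L^5K(\theta)^4\log m+\log(1/\beta)}{m}.$$

The proof is in Appendix A.3. The theorem seems to call for an explicit penalty on $\|W_1\|_{2,q}$, or for a different optimizer. We show next that gradient descent already controls this norm.

## 4 The Euclidean Bias in Robust ERM

The implicit bias of gradient descent is described by the problem

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad\mu_i(\theta)\ge1\ \text{ for all }i.\tag{4}$$

Let $\partial$ denote the Clarke subdifferential, the convex hull of limits of gradients. A feasible $\theta$ is a *KKT point* if $\theta\in\sum_i\lambda_i\,\partial\mu_i(\theta)$ for some $\lambda_i\ge0$ with $\lambda_i(\mu_i(\theta)-1)=0$. Minimizers of (4) are KKT points (Appendix B). They also minimize $\kappa$, by rescaling the layers and the AM–GM inequality. A *gradient flow* is a locally absolutely continuous curve with

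$$\dot\theta_t\in-\partial\tilde L_S(\theta_t)\ \text{ for almost all }t,\qquad\tilde L_S(\theta)=\sum_ie^{-\mu_i(\theta)}.$$

### 4.1 No Price from the Dimension when $p\ge2$

**Theorem 4.1 (Adaptation to the threat model).** *Let $p\in[2,\infty]$. For any dataset in the ball of radius $R$, any depth and any widths:*

*(a) Every KKT point of (4) satisfies $A(\theta)\le\kappa(\theta)/4$.*

*(b) Every gradient flow with $\tilde L_S(\theta_t)\to0$ satisfies $\limsup_tA(\theta_t)\le\frac14\limsup_t\kappa(\theta_t)$.*

The proof is in Appendix B. The mechanism is easiest to see for $p=\infty$. An input coordinate $x_j$ can make the $j$-th column of $W_1$ grow only if it survives the attack, and then at a rate at most proportional to $|x_j|-\epsilon$. Summing over the coordinates gives

$$\sum_j\epsilon\,(|x_j|-\epsilon)_+\le\frac{\|x\|^2}4,$$

and neither $d$ nor $\epsilon$ remains on the right. Combining this with Section 3.3 gives our main upper bound.

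**Theorem 4.2 (Dimension-free robust generalization).** *Let $p\in[2,\infty]$. With probability at least $1-\beta$, every KKT point $\theta$ of (4) satisfies*

$$\tilde L_{\mathcal D}(\theta)\le C\,\frac{L^5\,\kappa(\theta)^8\log m+\log(1/\beta)}{m}.\tag{5}$$

*On the same event, take any gradient flow with $\tilde L_S(\theta_t)\to0$ and $\bar\kappa=\limsup_t\kappa(\theta_t)<\infty$. Then $\theta_t$ satisfies (5), with $\bar\kappa$ in place of $\kappa(\theta)$, for all large $t$.*

*Proof.* By Theorem 4.1, a KKT point has $K\le\kappa(1+\kappa/4)\le2\kappa^2$. Along the flow, eventually $\kappa(\theta_t)\le2\bar\kappa$ and $A(\theta_t)\le\bar\kappa/2$, so $K(\theta_t)\le3\bar\kappa^2$. Apply Theorem 3.3. ∎

**Remark 4.3.** Both assumptions on the flow hold once the loss drops below $1$. The functions $\mu_i$ are locally Lipschitz, homogeneous and definable in an o-minimal structure, so they admit a chain rule (Davis et al., 2020). Lyu and Li (2020) then show that the loss tends to zero and that $\log(1/\tilde L_S(\theta_t))/\|\theta_t\|^L$ does not decrease, which bounds $\bar\kappa$.

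Theorem 4.2 does not say that gradient descent is as good as every other optimizer. With dense inputs and a sparse teacher, $\kappa$ itself grows with $d$, and an $\ell_1$ bias helps, as it does without an adversary. What the theorem shows is that, for $p\ge2$, the threat model can hurt only by shrinking the margin.

### 4.2 The Price of Implicit Bias when $p<2$

We compare (4) with the bias matched to the threat model. The latter minimizes the entrywise norm $\|\theta\|_q$ under the same constraints. It is the margin problem associated with steepest descent in the $\ell_q$ norm (Tsilivis et al., 2025), which for $p=1$ is sign descent.

**Theorem 4.4.** *There are absolute constants $c,C>0$ for which the following holds. Let $1\le p<2$ and $\kappa_0\ge C$, and let $M$ be an integer with*

$$M\ge C\kappa_0^2\qquad\text{and}\qquad M^{2/q}\log M\le c\kappa_0^2.$$

*There are $d$, $\epsilon$ and $\mathcal D$ such that, for two-layer networks of any width $n\ge\kappa_0^2$ and any sample size $C\kappa_0^2\le m\le M$, with probability at least $0.99$:*

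*(a) Some network has robust margin at least $1$ on the whole support of $\mathcal D$ and satisfies $R\|W_1\|_F\|W_2\|_F\le\kappa_0$.*

*(b) Let $\kappa^\star$ be the infimum of $\kappa$ over robust interpolators. Every robust interpolator with $\kappa(\theta)\le(1+c)\kappa^\star$, and in particular every minimizer of (4), satisfies*

$$\mathbb P_{\mathcal D}[yf(x;\theta)\le0]\le0.01\qquad\text{and}\qquad\tilde L_{\mathcal D}(\theta)\ge0.99.$$

*(c) Every minimizer of $\|\theta\|_q$ under the constraints of (4) satisfies $\tilde L_{\mathcal D}(\theta)\le C\kappa_0^{2/p}/\sqrt m$.*

For $p=1$ we may take $M=\lfloor e^{c\kappa_0^2}\rfloor$. The Euclidean bias then needs exponentially many samples, matching Theorem 3.2(a), while the matched bias needs $O(\kappa_0^4)$. For fixed $1<p<2$ we may take $M=\tilde\Omega(\kappa_0^q)$. Since $q>4/p$, the two biases are separated for every $p<2$. By Proposition 3.1, no lower bound of this size holds for linear models.

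The proof is in Appendix C.2. The data lie in a subspace, and a few input coordinates are redundant linear functions of the others. Using these coordinates lowers the Euclidean norm. However, each of them opens an attack that succeeds on one small group of examples. The cheapest robust interpolator closes the attacks that threaten its training examples and leaves almost all the others open.

## 5 Conclusion

The price of implicit bias exists and can be exponential, but not where norm-based bounds place it. For $p\ge2$, robust ERM supplies the missing dual-norm regularization itself. For $p<2$, minimizing the Euclidean norm can select networks that are robust on almost nothing beyond their training set.

Several gaps remain. We do not know the best exponent in (5), or whether the sample complexity for fixed $1<p<2$ is polynomial. Our dynamical results concern gradient flow with an exact adversary and no bias terms. Theorem 4.4 concerns solutions of the two margin problems, and we do not prove that a given run of either algorithm reaches them. Its construction also uses a very large dimension and radius.

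## Appendix A: Proofs of the Generalization Bounds

Dividing the inputs and $\epsilon$ by $R$ changes neither $\kappa$ nor $A$. We therefore take $R=1$ in this appendix.

### A.1 Two counting lemmas

The first lemma is the classical double-sample argument.

**Lemma A.1.** *Let $\mathcal G$ be a class of real functions and let $\gamma>0$. Suppose that for any $2m$ examples there is a family of at most $e^H$ subsets of them with the following property: for each $g\in\mathcal G$, some subset contains every example with $g\le0$ and none with $g\ge\gamma$. Then, with probability at least $1-\beta$, every $g\in\mathcal G$ with $g\ge\gamma$ on $S$ satisfies*

$$\mathbb P[g\le0]\le\eta:=8\big(H+1+\log(1/\beta)\big)/m.$$

*Proof.* Let $S'$ be an independent sample of size $m$. If $\mathbb P[g\le0]>\eta$, then with probability at least $1/2$ we have $g\le0$ on at least $\eta m/2$ examples of $S'$, by Chebyshev's inequality. So the failure probability is at most twice the probability that some subset in the family for $S\cup S'$ misses $S$ and has at least $\eta m/2$ elements in $S'$.

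Condition on the unordered pairs formed by the $i$-th examples of $S$ and $S'$, and swap each pair at random. A fixed subset has this property with probability at most $2^{-\eta m/2}$. Finally, $2e^H2^{-\eta m/2}\le\beta$. ∎

The hypothesis holds if $\mathcal G$ can be split into $e^H$ groups within which functions differ by less than $\gamma$ on the $2m$ examples. Indeed, for each group take the examples on which some member is nonpositive.

We apply the lemma with $\gamma=1/j$ and failure probability $\beta/(2j^2)$, for all integers $j\ge1$. We then choose $j=\lceil\kappa\rceil$ or $j=\lceil K\rceil$. The claimed bounds are trivial for $j>m$, so every factor $\log(C/\gamma)$ may be replaced by $C\log m$.

We also use the volume bound: for $\eta\le b$, a ball of radius $b$ in $\mathbb R^s$ can be split into at most $(3b/\eta)^s$ sets of diameter at most $2\eta$.

**Lemma A.2.** *Let $x_1,\dots,x_{2m}$ lie in the unit ball, let $0<\eta\le b$, and put $r=b^2/\eta^2$. If $\|W\|_F\le b$, there is a subspace $\mathcal F$ spanned by at most $r$ of the $x_i$ such that $\|W(x_i-P_{\mathcal F}x_i)\|\le\eta$ for all $i$.*

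*Consequently, the $n\times d$ matrices with $\|W\|_F\le b$ can be split into at most $(2m+1)^r(3b/\eta)^{nr}$ groups within which $\max_i\|(W-W')x_i\|\le4\eta$.*

*Proof.* Start from $\mathcal F=\{0\}$, and add a violating point while one exists. Each step adds a unit vector $e$, orthogonal to the previous ones, with $\|We\|>\eta$. So there are at most $r$ steps. For the second claim, group the matrices by $\mathcal F$ and apply the volume bound to their restrictions to $\mathcal F$. ∎

### A.2 Bounds from the margin alone

**Proof of Proposition 3.1.** Normalize the weight vector so that $\|w\|=1$. The robust margin of a robust interpolator is $y\langle w,x\rangle-b$ with $b=\epsilon\|w\|_q\in[0,1]$, and it is at least $1/\kappa$ on $S$. Group the vectors $w$ by Lemma A.2 with $\eta=\gamma/10$, and group the values $b$ into intervals of length $\eta$. Within a group, the functions differ by at most $\gamma/2$. Lemma A.1 applies with $H\le C\gamma^{-2}\log m$. ∎

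**Proof of Theorem 3.2(a).** Normalize all layers to have Frobenius norm $1$, and write $W=W_1$. The upper layers are $1$-Lipschitz, so

$$|\mu_\theta(x,y)-\mu_\theta(x',y)|\le d_W(x,x'):=\|W(x-x')\|.\tag{6}$$

Fix $2m$ examples, put $\eta=\gamma/20$ and $r=\eta^{-2}$, and take $\mathcal F$ from Lemma A.2. Let $Q$ be the positive semidefinite operator on $\mathcal F$ with $\|Qe\|=\|We\|$ for all $e\in\mathcal F$. It satisfies $\|Q\|_F\le1$. Group the networks by $\mathcal F$, and then by $Q$ up to Frobenius distance $2\eta$. There are at most $(2m+1)^r(3/\eta)^{r^2}$ groups. Within a group, the distances $d_W$ between examples differ by at most $2\eta+4\eta+2\eta=8\eta$.

Fix a representative $W^\circ$ of each group. The image of the unit ball under $W^\circ$ has Gaussian width at most $\|W^\circ\|_F=1$. By Sudakov's inequality (Vershynin, 2018, Section 7.4), it is covered by $e^{C/\eta^2}$ balls of radius $\eta$. We can thus split the examples into $2e^{C/\eta^2}$ cells, each with a single label and $d_{W^\circ}$-diameter at most $2\eta$.

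By (6), the robust margin of any network in the group varies by at most $10\eta<\gamma$ on each cell. Hence the unions of cells, over all groups, form a family as in Lemma A.1, with $H\le e^{C/\gamma^2}\log m$. ∎

### A.3 Proof of Theorem 3.3

The case $L=1$ follows from Proposition 3.1, so let $L\ge2$. Recall that $q\le2$. Put

$$\nu(\theta)=\big(\|W_1\|_F+\epsilon\|W_1\|_{2,q}\big)\prod_{l\ge2}\|W_l\|_F,\qquad Z=\{x+\delta:\|x\|\le1,\ \|\delta\|_p\le\epsilon\}.$$

Then $K=\nu/\mu_S$, so it suffices to apply Lemma A.1 to $\{\mu_\theta:\nu(\theta)\le1\}$. We first reduce the widths, uniformly over $Z$.

**Lemma A.3.** *If $\nu(\theta)\le1$ and $n\ge1$, there is a network $\theta'$ of depth $L$, with all hidden widths equal to $n$, such that $\nu(\theta')\le3$ and $\sup_{z\in Z}|f(z;\theta)-f(z;\theta')|\le24L/\sqrt n$.*

*Proof.* We resample one hidden layer at a time. If $\nu=0$ at some stage, we use the zero network. Consider the layer with incoming matrix $W=W_l$ and outgoing matrix $U=W_{l+1}$, rescaled so that $\|U\|_F=1$. For a matrix or row vector $Y$ with as many columns as $W$, define

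$$[Y]=\begin{cases}\|Y\|_F+\epsilon\|Y\|_{2,q},&l=1,\\[2pt]\|Y\|_F\,\big(\|W_1\|_F+\epsilon\|W_1\|_{2,q}\big)\prod_{1<j<l}\|W_j\|_F,&l>1.\end{cases}$$

This norm has two properties.

(i) We have $\|Yz\|\le[Y]$ for every input $z$ that the layer receives from $Z$. This follows from the triangle and Hölder inequalities.

(ii) If $Y$ is random and $\mathbb E\|Ye_j\|^2\le s^2\|We_j\|^2$ for all $j$, then $\mathbb E\big([Y]^2\big)\le s^2[W]^2$. This follows from Minkowski's inequality in $L_{2/q}$, which gives $(\mathbb E\|Y\|_{2,q}^2)^{q/2}\le\sum_j(\mathbb E\|Ye_j\|^2)^{q/2}$.

Choose neuron $h$ with probability $\|Ue_h\|^2$, and set $u=Ue_h/\|Ue_h\|$ and $w=e_h^\top W/\|Ue_h\|$. Then $\mathbb E\,u\,\sigma(wz)=U\sigma(Wz)$ and $\mathbb E(we_j)^2\le\|We_j\|^2$. Draw $n$ independent copies $(u_i,w_i)$. Let $U'$ have columns $u_i/\sqrt n$ and let $W'$ have rows $w_i/\sqrt n$. We have $\|U'\|_F=1$, so by (ii) the expectation of $\nu$ does not increase.

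By symmetrization with independent signs $\xi_i$,

$$\mathbb E\sup_z\|U'\sigma(W'z)-U\sigma(Wz)\|\le\frac2n\,\mathbb E\sup_{\|a\|\le1,\,z}\ \sum_i\xi_i\langle a,u_i\rangle\,\sigma(w_iz).$$

Between $(a,z)$ and $(a',z')$, the $i$-th summand changes by at most $[w_i]\,|\langle a-a',u_i\rangle|+|w_i(z-z')|$. The vector contraction inequality of Maurer (2016) states that if $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$ for all $s,s'$, then $\mathbb E\sup_s\sum_i\xi_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,k}\xi_{ik}\phi_i(s)_k$. We apply it with $\phi_i=\sqrt2\,([w_i]\langle a,u_i\rangle,\ w_iz)$. By (i) and (ii), the last display is at most

$$\frac4n\Big(\mathbb E\Big\|\sum_i\xi_i[w_i]u_i\Big\|+\mathbb E\Big(\Big[\sum_i\xi_iw_i\Big]\Big)\Big)\le\frac{8[W]}{\sqrt n}.$$

So the expected uniform change in the output is at most $8/\sqrt n$ times the current value of $\nu$.

After treating all hidden layers in turn, $\mathbb E\,\nu(\theta')\le1$ and the expected total error is at most $8L/\sqrt n$. By Markov's inequality, each of the two claimed bounds fails with probability at most $1/3$. ∎

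Next we count the sets of shifts that the adversary can produce in the first hidden layer.

**Lemma A.4.** *Let $0<\eta\le1$. Consider the sets $\mathcal K_W=\{W\delta:\|\delta\|_p\le\epsilon\}\subset\mathbb R^n$ with $\epsilon\|W\|_{2,q}\le3$. They can be split into $\exp(Cn\eta^{-2}\log(C/\eta))$ groups of Hausdorff diameter at most $\eta$.*

*Proof.* The support function of $\mathcal K_W$ is $h(a)=\epsilon\|W^\top a\|_q$. We first write it as $h(a)=\mathbb E|\langle X,a\rangle|$ for a random vector $X$. If $q=1$, take $X=\epsilon d\,We_j$ with $j$ uniform. If $1<q\le2$, take $X=\epsilon\sum_j\zeta_jWe_j$, where the $\zeta_j$ are independent symmetric $q$-stable variables with $\mathbb E|\zeta_j|=1$. This works because $\sum_j\zeta_jv_j$ has the law of $\|v\|_q\zeta_1$.

For a standard Gaussian vector $g$, Jensen's inequality gives

$$\mathbb E\|X\|=\sqrt{\pi/2}\;\mathbb E\,h(g)\le\sqrt{\pi/2}\;\epsilon\|W\|_{2,q}\le4.$$

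After reweighting the law of $X$ by $\|X\|$ and normalizing the length of $X$, we may assume that $\|X\|\le4$ always.

For independent copies $X_1,\dots,X_s$, symmetrization and contraction give

$$\mathbb E\sup_{\|a\|\le1}\Big|h(a)-\frac1s\sum_i|\langle X_i,a\rangle|\Big|\le\frac{16}{\sqrt s}.$$

Take $s=\lceil(64/\eta)^2\rceil$ and fix a realization with error at most $\eta/4$. Round each $X_i$ to a fixed $\eta/4$-net of the ball of radius $4$, and group the sets by the rounded tuple. Within a group, the support functions differ by at most $\eta$ on the unit ball, which bounds the Hausdorff distance. ∎

To finish, take $n=\lceil(240L/\gamma)^2\rceil$ and assign to each $\theta$ a network $\theta'$ from Lemma A.3. Then $|\mu_\theta-\mu_{\theta'}|\le\gamma/10$. Rescale the layers of $\theta'$ so that $\|W_l'\|_F\le1$ for $l\ge2$ and $\|W_1'\|_F+\epsilon\|W_1'\|_{2,q}\le3$. We can write

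$$\mu_{\theta'}(x,y)=\min_{u\in\mathcal K_{W_1'}}y\,\varphi(W_1'x+u),$$

where $\varphi$ is $1$-Lipschitz, depends only on the upper layers, and is evaluated in the ball of radius $3$. Given $2m$ examples, group the networks according to three items.

1. The upper layers, each up to Frobenius distance $\gamma/(30L)$. This fixes $\varphi$ on that ball up to $\gamma/10$. The logarithm of the number of groups is at most $Ln^2\log(CL/\gamma)$.
2. The vectors $W_1'x_i$, up to $\gamma/10$. By Lemma A.2, the logarithm is at most $C\gamma^{-2}(\log m+n\log(C/\gamma))$.
3. The set $\mathcal K_{W_1'}$, up to $\gamma/10$. By Lemma A.4, the logarithm is at most $Cn\gamma^{-2}\log(C/\gamma)$.

Within a group, the functions $\mu_\theta$ differ by at most $\gamma/2$ on the examples. Lemma A.1 applies with $H\le CL^5\gamma^{-4}\log(Lm/\gamma)$. The theorem is trivial unless $L/\gamma\le m$, so the last logarithm may be replaced by $C\log m$. ∎

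## Appendix B: Adaptation to the Threat Model

Let $p\ge2$. For $\theta$ with $W=W_1\ne0$, write

$$b_j=\|We_j\|,\qquad\Phi=\|W\|_{2,q},\qquad B=\prod_{l\ge2}\|W_l\|_F.$$

Let $\Gamma$ be the matrix whose $j$-th column is $b_j^{q-2}\Phi^{1-q}\,We_j$ if $b_j>0$, and zero otherwise. Note that $\langle\Gamma,W\rangle=\Phi$.

**Lemma B.1.** *If $\|x\|\le R$, then every $(G_1,\dots,G_L)\in\partial_\theta\,\mu_\theta(x,y)$ satisfies*

$$\langle G_l,W_l\rangle=\mu_\theta(x,y)\ \text{ for all }l,\qquad\epsilon\,\langle G_1,\Gamma\rangle\le\frac{BR^2}4.$$

*Proof.* We prove the claims at points where $\theta\mapsto\mu_\theta(x,y)$ is differentiable, with the second inner product restricted to an arbitrary set of nonzero columns. This suffices. Indeed, the nonzero columns at a given $\theta$ stay nonzero nearby, the corresponding columns of $\Gamma$ are continuous there, and both claims are preserved by limits and convex combinations.

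The first claim is Euler's identity, since the robust margin is positively homogeneous of degree one in each layer.

For the second, fix the upper layers. Write $yf(z;\theta)=\varphi(Wz)$, where $\varphi$ is $B$-Lipschitz, and write $\mu(W)$ for the robust margin. Let $\delta$ be an optimal perturbation and let $z=x+\delta$.

*The gradient has rank at most one.* For every matrix $\Delta$ we have $\mu(W+s\Delta)\le\mu(W)+|s|B\|\Delta z\|$. Hence $|\langle G_1,\Delta\rangle|\le B\|\Delta z\|$. If $z=0$, then $G_1=0$ and we are done. Otherwise $G_1=gz^\top$ with $\|g\|\le B$. Put $v=W^\top g$, so that $|v_j|\le Bb_j$ and $\|v\|_q\le B\Phi$.

*The perturbation $\delta$ minimizes $\langle v,\cdot\rangle$ over the $\ell_p$ ball.* Take $\delta'$ in the ball. For small $s>0$ set

$$z_s=z+s(\delta'-\delta),\qquad W_s=W-\frac{W(z_s-z)z_s^\top}{\|z_s\|^2}.$$

The point $z_s$ is an admissible perturbation of $x$, and $W_sz_s=Wz$. Therefore $\mu(W_s)\le\mu(W)$. Differentiating at $s=0$ gives $\langle v,\delta'-\delta\rangle\ge0$. By the equality case of Hölder's inequality,

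$$\delta_j=-\epsilon\,\mathrm{sign}(v_j)\,\big(|v_j|/\|v\|_q\big)^{q-1}\qquad\text{whenever }v_j\ne0.$$

*Each column contributes little.* A nonzero column $j$ contributes $b_j^{q-2}\Phi^{1-q}v_j(x_j+\delta_j)$ to $\langle G_1,\Gamma\rangle$. This vanishes if $v_j=0$. Otherwise $v_j(x_j+\delta_j)\le|v_j|(|x_j|-|\delta_j|)_+$. Moreover, because $q\le2$,

$$b_j^{q-2}|v_j|\le B^{2-q}|v_j|^{q-1}=B^{2-q}\|v\|_q^{q-1}\frac{|\delta_j|}\epsilon\le B\,\Phi^{q-1}\frac{|\delta_j|}\epsilon.$$

The contribution is thus at most $(B/\epsilon)\,|\delta_j|(|x_j|-|\delta_j|)_+\le Bx_j^2/(4\epsilon)$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 4.1(a).** Write $\theta=\sum_i\lambda_iG^{(i)}$ with $G^{(i)}\in\partial\mu_i(\theta)$. Some $\lambda_i$ is positive, so $\mu_S(\theta)=1$. Pair the first-layer block with $W$, and then with $\Gamma$. Lemma B.1 and complementary slackness give

$$\|W\|_F^2=\sum_i\lambda_i,\qquad\epsilon\Phi\le\frac{BR^2}4\sum_i\lambda_i.$$

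Hence $A(\theta)=\epsilon\Phi/(R\|W\|_F)\le RB\|W\|_F/4=\kappa(\theta)/4$. ∎

**Proof of Theorem 4.1(b).** By the sum and chain rules for the Clarke subdifferential, $\dot\theta_t=\sum_ie^{-\mu_i}G^{(i)}$ with $G^{(i)}\in\partial\mu_i(\theta_t)$, for almost all $t$. Since the loss tends to zero, $\mu_S(\theta_t)\to\infty$. We consider only times after which $\mu_S$ stays positive.

By Lemma B.1, all the squared norms $\|W_l\|_F^2$ have the same derivative, namely $2\sum_ie^{-\mu_i}\mu_i$. Their product tends to infinity because $\kappa\ge1$. Therefore $\rho_t=\|W_1\|_F$ tends to infinity, and $\rho\dot\rho\ge\mu_S\tilde L_S>0$.

Each $b_j$ is nonnegative and locally absolutely continuous in time, so its derivative vanishes at almost every time at which $b_j=0$. Thus $\dot\Phi=\langle\dot W_1,\Gamma\rangle$ almost everywhere, and Lemma B.1 yields

$$\epsilon\dot\Phi\le\frac{BR^2}4\,\tilde L_S\le\frac{BR^2\rho}{4\mu_S}\,\dot\rho=\frac{R\,\kappa(\theta_t)}4\,\dot\rho.$$

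Integrating from $s$ to $t$ and dividing by $R\rho_t$, we obtain

$$A(\theta_t)\le\frac{\rho_s}{\rho_t}A(\theta_s)+\frac14\sup_{s\le s'\le t}\kappa(\theta_{s'}).$$

Let $t\to\infty$, and then let $s\to\infty$. ∎

**Minimizers of (4) are KKT points.** At a minimizer, the multiplier rule (Clarke, 1983, Theorem 6.1.1) gives $\lambda_0\theta\in\sum_i\lambda_i\partial\mu_i(\theta)$. The multipliers are nonnegative, are not all zero, and satisfy complementary slackness. Pairing with $\theta$ gives $\lambda_0\|\theta\|^2=L\sum_i\lambda_i$, so $\lambda_0>0$.

## Appendix C: Proofs of the Lower Bounds

Both constructions use the following three tools.

*Path norm.* For $f(z)=\sum_ja_j\sigma(\langle w_j,z\rangle)$, let $\pi(f)=\sum_j|a_j|\|w_j\|$. We always have $\pi(f)\le\|a\|\|W\|_F$, and rescaling the neurons achieves equality without changing $f$. An absolute value or a linear function costs two neurons.

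*A clipped inner product.* For $T\ge1$ and $u,v\in\mathbb R^k$, let

$$\Psi_T(u,v)=\frac1{2k}\sum_{l=1}^k\big(|Tu_l+v_l|-|Tu_l-v_l|\big).$$

This network has $4k$ neurons, with output weights $\pm1/(2k)$. Changing its arguments by $(\Delta u,\Delta v)$ changes it by at most $T\|\Delta u\|_\infty+\|\Delta v\|_\infty$. If $u\in\{\pm1\}^k$, the $l$-th summand is $2u_l$ times the clipping of $v_l$ to $[-T,T]$. Since $(|s|-T)_+\le s^2/(4T)$, we then have

$$\Big|\Psi_T(u,v)-\frac{\langle u,v\rangle}k\Big|\le\frac{\|v\|^2}{4Tk},\tag{7}$$

and the left side is zero when $\|v\|_\infty\le T$.

*Repetition.* Let $J:\mathbb R^k\to\mathbb R^{kD}$ repeat each coordinate $D$ times and divide by $\sqrt D$. It is a Euclidean isometry, and $\|Jw\|_q=\tau\|w\|_q$ with $\tau=D^{1/q-1/2}$. By duality, $J^\top$ maps the $\ell_p$ ball of radius $\epsilon$ onto the $\ell_p$ ball of radius $\epsilon\tau$. As $D\to\infty$, we have $\tau\to\infty$ if $p>2$ and $\tau\to0$ if $p<2$.

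### C.1 Proof of Theorem 3.2(b)

Let $k=\lfloor(\kappa_0/750)^2\rfloor-1$. By Hoeffding's inequality and a union bound, there are $N=\lfloor e^{ck}\rfloor$ vectors $c_t\in\{\pm1\}^k$ with $|\langle c_s,c_t\rangle|\le k/100$ for $s\ne t$. Write inputs as $z=(z^{(0)},z^{(1)},z^{(2)})\in\mathbb R\times\mathbb R^k\times\mathbb R^{kD}$. Let $\mathcal D$ be uniform on the examples

$$x_t=(y_t,c_t,0),\qquad y_t=(-1)^t,$$

and take $R=\sqrt{k+1}$ and $\epsilon=1/2000$.

Put $\xi=\lambda J^\top z^{(2)}$ with $\lambda=1.2\,k^{1/p}/(\epsilon\tau)$. The adversary can produce exactly those $\xi$ with $\|\xi\|_p\le1.2\,k^{1/p}$. All of them satisfy $\|\xi\|\le1.2\sqrt k$, and they include $\pm1.2\,c_t$.

Let $I$ be the set of indices that occur in the sample. With the convention that an empty maximum is zero, define

$$h_\pm(\xi)=\max_{t\in I,\ y_t=\pm1}\frac{|\langle c_t,\xi\rangle|}k,\qquad\psi=\frac{h_+-h_-}2.$$

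The function $\psi$ is continuous, even and positively homogeneous. Linear combinations of the functions $|\langle w,\cdot\rangle|$ are dense among even continuous functions on the sphere, because the cosine transform is injective on even measures (Schneider, 2014, Section 3.5). Hence some finite two-layer network $\hat\psi$ is within $0.01$ of $\psi$ on the ball of radius $1.2\sqrt k$. We set

$$f(z)=z^{(0)}+\Psi_{36}(z^{(1)},\xi)+\hat\psi(\xi).$$

Its path norm is at most $2+2\sqrt{36^2+\lambda^2}+\lambda\,\pi(\hat\psi)$. There are finitely many sets $I$, and $\hat\psi$ does not depend on $D$. Since $\lambda\to0$ as $D\to\infty$, one choice of $D$ and of the width gives $\pi(f)\le75$ for all $I$.

*Training examples.* For $s\ne t$ and any admissible $\xi$,

$$|\langle c_s,\xi\rangle|+|\langle c_t,\xi\rangle|\le\max_\pm\|c_s\pm c_t\|\,\|\xi\|\le1.2\sqrt{2.02}\,k.$$

So $h_++h_-\le1.71$, and this also holds when one of the maxima is empty. The error in (7) is at most $0.01$, and perturbing the first two blocks changes $f$ by at most $37\epsilon$. For $t\in I$ and any admissible $\delta$, it follows that

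$$y_tf(x_t+\delta)\ge1-h_{y_t}+\frac{h_{y_t}-h_{-y_t}}2-0.02-37\epsilon\ge1-0.855-0.04>0.1.$$

Thus $\kappa\le750\sqrt{k+1}\le\kappa_0$.

*Other examples.* For $t\notin I$, perturb only the last block, so that $\xi=-1.2\,y_tc_t$. Then $|\psi(\xi)|\le0.006$, and

$$y_tf(x_t+\delta)\le1-1.2+0.006+0.01<0.$$

The robust risk is therefore at least $1-m/N$, which is at least $0.99$ for $m\le N/100$. ∎

### C.2 Proof of Theorem 4.4

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ with the following property. For $N\ge\max(k,10)$ and $p\in[1,2]$, some matrix $H\in\{\pm1\}^{N\times k}$, with rows $c_1,\dots,c_N$, satisfies:*

*(i) $|\langle c_s,c_t\rangle|\le\sqrt{6k\log N}$ for $s\ne t$;*

*(ii) $\|H\|_{\mathrm{op}}\le\sqrt N+C_0\sqrt k$;*

*(iii) $\|H^\top\delta\|\le C_0\big(\sqrt k+N^{1/q}\sqrt{\log N}\big)\|\delta\|_p$ for all $\delta$.*

*Proof.* Take independent uniform signs. By Hoeffding's inequality, (i) fails with probability at most $1/N$. Property (ii) is the standard bound on the largest singular value (Vershynin, 2018, Theorem 4.6.1), and it fails with probability at most $0.1$ for large $C_0$.

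For (iii), the sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) gives

$$\mathbb E\sup_{a\in\mathcal A,\,\delta\in\mathcal B}\langle Ha,\delta\rangle\le C\big(w(\mathcal A)\,\mathrm{rad}(\mathcal B)+w(\mathcal B)\,\mathrm{rad}(\mathcal A)\big),$$

where $w$ is the Gaussian width and $\mathrm{rad}$ is the Euclidean radius. Take for $\mathcal A$ and $\mathcal B$ the unit balls of $\ell_2^k$ and $\ell_p^N$. Both radii equal $1$, and the widths are at most $\sqrt k$ and $CN^{1/q}\sqrt{\log N}$. By Markov's inequality, (iii) fails with probability at most $0.1$ for large $C_0$. ∎

**Parameters.** Set

$$\eta=10^{-6},\qquad T=\frac{(1+4C_0)^2}\eta,\qquad\alpha=\frac\eta T,\qquad k=\Big\lfloor\frac{\alpha^2\kappa_0^2}{288}\Big\rfloor,\qquad N=\frac M\eta,\qquad\epsilon=2\alpha\sqrt{2N}.$$

For suitable constants $C$ and $c\le\eta$, the hypotheses of the theorem give

$$C_0\sqrt k\le\eta\sqrt N,\qquad N^{2/q}\log N\le\eta^2k/24.\tag{8}$$

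Since $p<2$, we can choose $D\ge N$ so large that

$$(T+3/\alpha)\,\epsilon\tau\le\eta.\tag{9}$$

**The distribution.** Take $H$ from Lemma C.1 and let $F=H/\sqrt{2N}$. By (ii) and (8), $\|H\|_{\mathrm{op}}\le(1+\eta)\sqrt N$, so $\|F\|_{\mathrm{op}}^2\le3/4$. The matrix $Q=(\mathrm{Id}-F^\top F)^{1/2}$ therefore has its eigenvalues in $[1/2,1]$. The map

$$\mathcal E(u,v)=(Ju,\ JQv,\ Fv)$$

is a Euclidean isometry from $\mathbb R^{2k}$ into $\mathbb R^d$, where $d=2kD+N\le3kD$. Let $P=\mathcal E\mathcal E^\top$ be the orthogonal projection onto its range, and write inputs in blocks as $z=(z^{(1)},z^{(2)},z^{(3)})$.

To draw an example, choose $t\in\{1,\dots,N\}$ and signs $s,y$, independently and uniformly. Then set

$$u=sc_t,\qquad x=\mathcal E(u,\alpha yu).$$

We take $R=\sqrt{2k}$, so that $12R/\alpha\le\kappa_0$.

We will use the standard margin bound for the ramp loss $\ell(r)=\min(1,(1-r)_+)$. By contraction, the networks with $\pi(f)\le b$ have Rademacher complexity at most $2bR/\sqrt m$. Hence, for fixed $b$ and with probability at least $0.995$, every such network with $y_if(x_i)\ge1$ for all $i$ satisfies (Mohri et al., 2018, Theorem 3.3)

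$$\mathbb E\,\ell(yf(x))\le\frac{4bR+2}{\sqrt m}.\tag{10}$$

We apply (10) for two values of $b$. Everything else below holds for every sample.

**Step 1: a robust teacher.** Let

$$f_1(z)=2\Psi_T\big(J^\top z^{(1)},\ Q^{-1}J^\top z^{(2)}/\alpha\big).$$

On the support of $\mathcal D$ we have $f_1(x)=2y$. By (9), a perturbation changes this value by at most $2\eta$. The network has $4k\le n$ neurons with output weights $\pm1/k$. Each incoming weight vector has Euclidean norm at most $3/\alpha$ and $\ell_q$ norm at most $3\tau/\alpha$. So $R\,\pi(f_1)\le12R/\alpha\le\kappa_0$, which proves (a).

**Step 2: a cheaper network that is robust on the sample.** Let $I$ be the set of indices $t$ that occur in $S$. Let $F_I$ be $F$ with the rows outside $I$ set to zero, and let $\Sigma=F_I^\top F_I$. Then $0\preceq\Sigma\preceq\mathrm{Id}$, and the diagonal entries of $\Sigma$ equal $|I|/(2N)\le\eta/2$. Define the linear map

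$$Vz=(Q+\Sigma Q^{-1})J^\top z^{(2)}+(F-F_I)^\top z^{(3)}.$$

It ignores the coordinates of the third block that belong to $I$. Using $Q^2+F^\top F=\mathrm{Id}$ and $F_I^\top F=\Sigma$, we find

$$V\mathcal E(u,v)=v,\qquad VV^\top=\mathrm{Id}+\Sigma+\Sigma Q^{-2}\Sigma\preceq\mathrm{Id}+5\Sigma.$$

So every row of $V$ has squared norm at most $1+2.5\eta$. The network $f_0(z)=\Psi_T(J^\top z^{(1)},Vz/\alpha)$ therefore satisfies

$$\pi(f_0)\le2\sqrt{T^2+(1+2.5\eta)/\alpha^2}\le\frac{2(1+2\eta)}\alpha.$$

Consider a training example, for which $u=\pm c_i$ with $i\in I$, and an admissible perturbation $\delta$. Since $\|Q+\Sigma Q^{-1}\|_{\mathrm{op}}\le3$, the first two blocks of $\delta$ change $f_0$ by at most $\eta$, by (9). The third block changes the second argument of $\Psi_T$ from $yu$ to $yu+\xi$, where

$$\xi=\frac2\epsilon\sum_{t\notin I}\delta^{(3)}_tc_t.$$

Hölder's inequality, properties (i) and (iii), and (8) give

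$$\frac{|\langle u,\xi\rangle|}k\le2N^{1/q}\sqrt{\frac{6\log N}k}\le\eta,\qquad\|\xi\|\le4C_0\sqrt k.$$

The error in (7) is at most $(1+4C_0)^2/(4T)\le\eta$. Thus $f_0$ has robust margin at least $1-3\eta$ on $S$, and

$$\kappa^\star\le\frac{2R(1+2\eta)}{\alpha(1-3\eta)}\le\frac{2R(1+6\eta)}\alpha.\tag{11}$$

**Step 3: nearly optimal networks lie close to the data subspace.** Let $\theta=(W,a)$ be a robust interpolator with $\kappa(\theta)\le(1+\eta)\kappa^\star$, scaled so that $\mu_S(\theta)=1$. By (11),

$$\|a\|\|W\|_F\le2(1+8\eta)/\alpha.\tag{12}$$

Apply (10) with $b=3/\alpha$. Since $m\ge C\kappa_0^2$, we get $\mathbb E\,\ell(yf(x))\le\eta$. This proves the bound on the clean error in (b).

Pair each example $x=\mathcal E(u,\alpha yu)$ with $x'=\mathcal E(u,-\alpha yu)$. The example $(x',-y)$ also has law $\mathcal D$. We have

$$|f(x)-f(x')|\ge2-2\ell(yf(x))-2\ell(-yf(x')).$$

Indeed, this is trivial if one of the two losses equals $1$, and otherwise it follows from $r\ge1-\ell(r)$ for $r>0$. Hence $\mathbb E|f(x)-f(x')|\ge2-4\eta$.

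For an upper bound, let $w_j$ be a row of $W$ and write $\mathcal E^\top w_j=(w_j^u,w_j^v)$. For all reals $r$ and $r'$,

$$|\sigma(r+r')-\sigma(r-r')|+|\sigma(-r-r')-\sigma(-r+r')|=2|r'|.$$

Averaging over the sign $s$ and using $\|H\|_{\mathrm{op}}\le(1+\eta)\sqrt N$, we obtain

$$\mathbb E\big|\sigma(\langle w_j,x\rangle)-\sigma(\langle w_j,x'\rangle)\big|=\alpha\,\mathbb E|\langle w_j^v,c_t\rangle|\le\alpha(1+\eta)\|Pw_j\|.$$

Summing over the neurons gives $2-4\eta\le\alpha(1+\eta)\|a\|\|WP\|_F$. Therefore $\|a\|\|WP\|_F\ge2(1-3\eta)/\alpha$. Together with (12) and the Pythagorean theorem, this yields

$$\|a\|^2\,\|W(\mathrm{Id}-P)\|_F^2\le\frac4{\alpha^2}\big((1+8\eta)^2-(1-3\eta)^2\big)\le\frac{100\eta}{\alpha^2}.\tag{13}$$

**Step 4: the attack.** Given a test example with parameters $(t,s,y)$, let $\delta=-ys\epsilon\,e_t$, where $e_t$ is the $t$-th coordinate vector of the third block. Then $\|\delta\|_p=\epsilon$ and $\mathcal E^\top\delta=(0,-2\alpha yu)$. Hence $x+\delta=x'+(\mathrm{Id}-P)\delta$, and

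$$|f(x+\delta)-f(x')|\le\epsilon\,\|a\|\,\|W(\mathrm{Id}-P)e_t\|.$$

By (13), the mean square of the right side over $t$ is at most $100\eta\,\epsilon^2/(\alpha^2N)=800\eta$. It therefore exceeds $1/2$ with probability at most $3200\eta$. Also, $yf(x')\le-1/2$ except with probability at most $2\eta$, because $\mathbb E\,\ell(-yf(x'))\le\eta$. Outside these two events, $yf(x+\delta)\le0$. Thus $\tilde L_{\mathcal D}(\theta)\ge1-3202\eta\ge0.99$, which proves (b).

**Step 5: the matched bias.** Here $\|W\|_q$ denotes the entrywise norm. Split each neuron of $f_1$ into $\lfloor n/(4k)\rfloor$ equal copies. This gives a feasible network with $n_0\in[n/2,n]$ nonzero neurons and output weights $\pm4/n_0$. For this network,

$$\|a\|_q\|W\|_q\le12\,n_0^{2/q-1}\,\tau/\alpha\le24\,n^{2/q-1}\,\tau/\alpha.$$

The minimum of $\|(W/r,\,ra)\|_q^2$ over $r>0$ equals $2^{2/q}\|a\|_q\|W\|_q$. So a minimizer of $\|\theta\|_q$ also minimizes this product, and it obeys the same bound. For such a minimizer $f$, Hölder's inequality gives

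$$\sum_j|a_j|\,\|w_j\|_q\le n^{1-2/q}\|a\|_q\|W\|_q\le24\tau/\alpha.$$

This has two consequences. First, by (9), no admissible perturbation changes $f$ by more than $24\epsilon\tau/\alpha\le1/2$. Second,

$$\pi(f)\le24\,d^{1/2-1/q}\,\tau/\alpha\le b:=24\,(3k)^{1/2-1/q}/\alpha.$$

Applying (10) with this $b$, we conclude that

$$\tilde L_{\mathcal D}(\theta)\le\mathbb P[yf(x)\le1/2]\le2\,\mathbb E\,\ell(yf(x))\le\frac{Ck^{1-1/q}}{\sqrt m}\le\frac{C\kappa_0^{2/p}}{\sqrt m}.$$

This proves (c). The two uses of (10) fail with total probability at most $0.01$. ∎
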